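# Label Leakage in Homophily-Based Graph Benchmarks: Can the Split Give Away the Answers?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao et al. proposed an out-of-distribution (OOD) scenario for node classification that trains on nodes with the majority homophily pattern and tests on the rest. Homophily is computed from labels, so this split depends on the labels it is meant to hide. We determine how much it reveals in the two-class contextual stochastic block model with edge probabilities $p,q$ and growing mean degree $d$. On heterophilic graphs, the optimal test error tends to zero. On homophilic graphs, it approaches $1-\sqrt{q/p}$ times the error of the best feature-only classifier. In particular, it vanishes even when the labels are independent of both the graph and the features. In that case the error is $\exp(-(1+o(1))\sqrt{2d/\pi})$, and recovery of all test labels has a sharp threshold at $d=(\pi/2)\log^2 n$. We obtain the exponent and the threshold at every bounded signal strength. The decoder attaining them uses exhaustive search, but a linear-time rule already reaches 65% accuracy on pure noise.

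## 1 Introduction

The accuracy of a Graph Neural Network (GNN) on a node depends on the node's homophily ratio, the fraction of its neighbors that share its label [1, 2]. Mao et al. [1] found that GNNs favor the majority pattern of a graph. They turned this finding into an OOD scenario, with majority nodes labeled and minority nodes held out. Under this split, the accuracy of GCN on PubMed falls from 89% to 51%.

A toy example shows that the split also carries information. Take a homophilic graph with labels $\pm1$, so that a node is labeled exactly when most of its neighbors agree with it. A test node whose three neighbors have labels $+,+,-$ must have label $-$, since otherwise it would be a training node. Next, take a training node with label $+$ whose neighbors are one $+$, one $-$ and one test node. That test node must have label $+$. Neither deduction uses features or any learned relation between edges and labels.

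However, such deductions need not go far. Each node supplies only one inequality, and half of all labels may be missing. Moreover, inequalities of this kind define the local optima of a spin glass, whose expected number is exponentially large [3]. We therefore ask two questions. How many test labels does the split determine? Can the benchmark be solved when the graph and features say nothing about the labels?

**Present work.** We answer both questions in the contextual stochastic block model. **First**, we compute the limiting optimal test error for homophilic and heterophilic graphs. **Second**, when the graph signal is bounded, so that a random split has error bounded away from zero, we find the exact error exponent and the sharp threshold for recovering every test label. **Third**, we show that on pure noise the leak survives the removal of most training labels, and that a two-hop rule can exploit it. Related work is discussed in Appendix A, and all proofs are in Appendices B–G.

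## 2 Preliminaries

**Contextual stochastic block model (CSBM)** [4]. The labels $y_1,\dots,y_n$ are independent and uniform in $\{\pm1\}$. Given $y$, each pair of nodes is joined independently, with probability $p$ if their labels agree and $q$ otherwise. The adjacency matrix is $A$. The features $x_i\sim N(\mu_{y_i},I)$ are independent of each other and of $A$, given $y$. Put

$$
\rho=\|\mu_+-\mu_-\|,\quad d=\frac{n(p+q)}2,\quad \lambda=\frac{|p-q|}{p+q},\quad r=\frac{1-\lambda}{1+\lambda},\quad s=\lambda\sqrt d .
$$

Thus $r=\min(p,q)/\max(p,q)$, and $s$ is the signal-to-noise ratio of a neighborhood. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. *Pure noise* is the case $p=q$, $\rho=0$.

**Homophily split** [1]. Let $h_i$ be the homophily ratio of node $i$, with $h_i=0$ for isolated nodes. The *homophilic split*, used when $p\ge q$, has $V_{\rm tr}=\{i:h_i>1/2\}$. The *heterophilic split*, used when $p\le q$, has $V_{\rm tr}=\{i:h_i\le1/2\}$. The other nodes form $V_{\rm te}$. Validation nodes are counted in $V_{\rm tr}$.

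**Margin.** Set $(\chi,\ell)=(1,1)$ for the homophilic split and $(\chi,\ell)=(-1,2)$ for the heterophilic split. Define $J_{ij}=\chi A_{ij}y_iy_j$ and the margin $M_i=M_i(y)=\sum_jJ_{ij}$. In both cases,

$$
i\in V_{\rm te}\iff M_i\le 1-\ell .
$$

**Test error.** A classifier $\hat y$ sees the graph, the features, the set $V_{\rm tr}$ and the labels on it. Its test error is

$$
\mathcal R(\hat y)=\frac{\mathbb E\,|\{i\in V_{\rm te}:\hat y_i\ne y_i\}|}{\mathbb E\,|V_{\rm te}|}.
$$

Let $\mathcal R^*$ be the infimum over classifiers. The best rule based on a node's own feature, an ideal MLP, has error $\Phi(-\rho/2)$.

**Assumption 1.** Throughout, $n\to\infty$, $d\to\infty$, $d\le n^{1/10}$, $\rho\ge0$ is fixed, and $r\to r_0\in(0,1]$.

## 3 Information revealed by the homophily split

We begin with the limiting answer.

**Theorem 1 (Optimal test error).** For the heterophilic split, $\mathcal R^*\to0$. For the homophilic split,

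$$
\mathcal R^*\to(1-\sqrt{r_0})\,\Phi(-\rho/2).
$$

For example, at graph homophily $p/(p+q)=0.8$, the limiting error on minority nodes is half that of the MLP. It decreases as the graph becomes less informative, and it is zero at $p=q$.

**Organization.** Section 3.1 treats strong signals, where the first deduction in the toy example suffices. Section 3.2 uses the second deduction to rule out small sets of errors. Section 3.3 rules out large sets and states the sharp result.

### 3.1 What does a node's own membership reveal?

A test node has nonpositive margin. This suggests the *reversed vote*

$$
\hat y_v=-\chi\,\operatorname{sign}\sum_{u\in V_{\rm tr}}A_{vu}y_u ,
$$

with the ideal MLP used when the sum is zero.

**Proposition 1.** If $s\to\infty$, then both $\mathcal R^*$ and the error of the reversed vote converge to the limits in Theorem 1.

The factor $1-\sqrt{r_0}$ is the limiting fraction of test nodes with $h_v=1/2$. For these nodes, the vote is tied.

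### 3.2 What do the memberships of its neighbors reveal?

Now suppose $s\to s_0<\infty$. A fraction $\Phi(-s_0)$ of the nodes is unlabeled, so a vote over labeled neighbors no longer gives the sign of the margin.

Call a neighbor $u$ of $v$ *pivotal* if changing $y_v$ would move $u$ across the split. The expected number of pivotal neighbors is asymptotic to

$$
\Lambda=2\phi(s_0)\sqrt d=\sqrt{2d/\pi}\;e^{-s_0^2/2}.
$$

To use all these constraints together, call $z\in\{\pm1\}^n$ *balanced* if $|\sum_i z_i|\le n/d^3$.

**Definition 1 (Split decoder).** Among balanced labelings $z$ that agree with the training labels and produce the observed split, output one that maximizes $\sum_iM_i(z)$. If there is none, output any labeling.

The decoder ignores the features. Let $y^S$ be $y$ with the labels on $S$ flipped. Call $S$ *confusable* if $S\subseteq V_{\rm te}$, the labeling $y^S$ is balanced and produces the same split as $y$, and $\sum_iM_i(y^S)\ge\sum_iM_i(y)$. When $y$ is balanced, the decoder's error set is confusable. Let $N_k$ count the confusable sets of size $k$.

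**Lemma 1 (Small sets).** Let $s\to s_0<\infty$. Fix $\eta\in(0,1/10)$ and put $k_0=ne^{-(1-7\eta)\ell\Lambda}$. There are $\delta_0,c>0$ such that, for large $n$ and all balanced $y$,

$$
\mathbb E[N_k\mid y]\le
\begin{cases}
4^{-k}(k_0/k)^{k/\ell},&1\le k\le\eta n/d,\\
e^{-cn/\sqrt d},&\eta n/d<k\le\delta_0n .
\end{cases}
$$

Moreover, $N_1=0$ if $\ell=2$.

### 3.3 Why can't many labels change together? A sharp recovery threshold

Apart from ties, a confusable set must equal the set of nodes whose neighborhood majority it reverses. It is thus a fixed point of a random map. Each undirected edge enters two margins, and this correlation raises the expected number of fixed points. The requirement $S\subseteq V_{\rm te}$ lowers it. The next lemma shows that the count is exponentially small at every signal strength $s_0$.

**Lemma 2 (Large sets).** Let $s\to s_0<\infty$. Along any sequence with $k/n\to\delta\in(0,\Phi(-s_0)]$,

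$$
\limsup\frac1n\log\max_{y\text{ balanced}}\mathbb E[N_k\mid y]\le-\frac{\delta}{40}.
$$

Together with a matching lower bound, the two lemmas give the main result.

**Theorem 2 (Error exponent and exact recovery).** Let $s\to s_0<\infty$. Then, for every fixed $\rho\ge0$,

$$
\mathcal R^*=\exp\big(-(\ell+o(1))\Lambda\big),
$$

and the split decoder attains this rate. Put

$$
d^*=\frac{\pi}{2\ell^2}\,e^{s_0^2}\log^2n .
$$

- **(a)** If $\liminf d/d^*>1$, the split decoder recovers all test labels with probability tending to one.
- **(b)** If $\limsup d/d^*<1$, every classifier does so with probability tending to zero.

A stronger graph signal raises the threshold, because it makes pivotal nodes rarer. The factor $\ell$ comes from the treatment of $h_i=1/2$. The heterophilic split assigns tied nodes to training, so its smallest undetectable change involves two adjacent nodes.

**Summary.** With a strong signal, a node's own membership reveals its label unless its vote is tied. With a bounded signal, the memberships of all nodes jointly reveal all but a fraction $e^{-\Theta(\sqrt d)}$ of the test labels.

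## 4 Implications of the leak

### 4.1 The OOD split can be easier than a random split

Suppose that the split is independent of the data and $s\to s_0<\infty$. Even with all other labels revealed, the log-likelihood ratio in favor of a node's true label is $M_v\log(1/r)+o_{\mathbb P}(1)$ plus an independent $N(\rho^2/2,\rho^2)$ feature term. The first term converges in law to $N(2s_0^2,4s_0^2)$. Hence every classifier has error at least

$$
\Phi\Big(-\sqrt{s_0^2+\rho^2/4}\Big)-o(1).
$$

On pure noise, the optimal accuracy is therefore 50% under a random split and tends to 100% under the homophily split. This does not depend on having all the majority labels, so withholding the validation labels does not prevent it.

**Proposition 2.** Let $p=q$ and use the homophilic split. Suppose that the split is observed, but each label in $V_{\rm tr}$ is revealed independently with a fixed probability $\gamma>0$. Theorem 2 still holds, with the decoder required to match only the revealed labels.

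### 4.2 A two-hop rule exploits the leak

For a training node $u$, the partial margin $T_u=\sum_{w\in V_{\rm tr}}J_{uw}$ is observable. If it is unusually small, then $u$ probably owes its place in the training set to its unlabeled neighbors. This gives a linear-time rule.

**Proposition 3.** If $p=q$, then under either split the rule

$$
\hat y_v=\chi\,\operatorname{sign}\sum_{u\in V_{\rm tr}}A_{vu}\,y_u\big(\sqrt{2d/\pi}-T_u\big)
$$

has test accuracy tending to $\Phi\big(1/\sqrt{\pi(\pi-1)}\big)\approx0.650$.

## 5 Conclusion & Discussion

In the CSBM, the homophily split reveals essentially every test label other than those of tied nodes. With a bounded signal, it reveals almost all of those as well. A high score under this split therefore does not by itself show that a model has learned a relation that transfers from majority to minority nodes. This matters most for methods that take training labels or the training mask as inputs. A natural control is to shuffle the labels, recompute the split, and rerun the method.

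These results do not show that the scores reported in [1] are inflated, and they do not dispute the performance disparity found there. Limitations are discussed in Appendix H.

# Appendix

## A Related work

**Homophily-based evaluation.** The split studied here is due to [1]. Accuracy across homophily levels is also examined in [2, 5], and [6] constructs randomized OOD splits from local homophily. The stratification in [7] equalizes homophily across folds, and our results do not apply to it. Platonov et al. [8] found leakage caused by duplicate nodes in particular datasets. The leak studied here comes from the protocol, and is an instance of informative missingness [9]. We know of no earlier analysis of it.

**Recovery in block models.** Mossel, Neeman and Sly [10] showed that exact recovery from the graph is possible precisely when, with high probability, every node agrees with the majority of its neighbors. In Theorem 2, a constant fraction of the nodes violates this condition. The side information in [11, 12] is independent of the graph given the labels, whereas the split is a function of both. Decoding binary variables from signs of random linear forms goes back to the teacher–student perceptron [13]. Here the matrix is symmetric, and the sign at each test node is observed only after multiplication by its unknown label.

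**Friendly partitions.** The closest techniques concern partitions in which all or almost all margins have a prescribed sign [3, 14, 15, 16]. We borrow the decomposition of two labelings' margins into $a_i\pm b_i$ from the second-moment arguments of [14, 15, 16]. Lindeberg replacement is used in this setting in [16]. The representation of Gaussian degrees by independent variables and a common shift appears in [17]. Those works concern existence and counting, and [15, 16] rely on numerical optimization. Our question concerns uniqueness of a planted labeling, and its variational bound is proved by hand.

## B Preliminary tools

Given $y$, put $\sigma_{ij}=\chi y_iy_j$. Then $J_{ij}=\sigma_{ij}A_{ij}$, where $A_{ij}$ is Bernoulli with mean $(1+\lambda\sigma_{ij})d/n$. By Hoeffding's inequality, $y$ is unbalanced with probability at most $e^{-d^2}$ for large $n$.

**Finner's inequality** [18]. If each $F_i\ge0$ depends only on the potential edges at node $i$, then $\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^2)^{1/2}$, conditionally on $y$. For such functions $\psi_i\in[0,\kappa]$ with $\kappa\le1$, this gives

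$$
\mathbb E e^{-\sum_i\psi_i}\le\exp\Big(-\max\{1-\kappa,\tfrac25\}\sum_i\mathbb E\psi_i\Big). \tag{1}
$$

Indeed, $e^{-2t}\le1-2\max\{1-\kappa,2/5\}\,t$ on $[0,\kappa]$. For such indicators $I_i$ with total mean at most $m$, it gives the square root of the usual Chernoff bound:

$$
\mathbb P\Big(\sum_iI_i\ge(1+\eta)m\Big)\le e^{-\eta^2m/6},\qquad0<\eta\le1. \tag{2}
$$

**Local limit theorem** (see [19]). A sum $W$ of independent Bernoulli variables with mean $m$ and variance $v$ satisfies

$$
\sup_{j\in\mathbb Z}\Big|\mathbb P(W=j)-v^{-1/2}\phi\big((j-m)/\sqrt v\big)\Big|\le C/v \tag{3}
$$

for an absolute constant $C$. By shifting, this covers signed Bernoulli sums. By taking limits, it covers differences of independent Poisson variables.

If $s\to s_0<\infty$ and $y$ is balanced, then $M_i$ has mean $s\sqrt d+o(1)$ and variance $(1+o(1))d$. Hence $\mathbb P(i\in V_{\rm te}\mid y)\to\Phi(-s_0)$ uniformly.

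Call a set $B\subseteq V_{\rm te}$ of size $\ell$ *invisible* if $y^B$ produces the same split as $y$, and $\sum_{j\notin B}J_{ij}=0$ for each $i\in B$.

**Lemma 3.**

(i) If $y$ is balanced and $B$ is invisible, then $\mathbb P(A,y^B)=(1+o(1))\mathbb P(A,y)$ uniformly.

(ii) Fix a node $v$. Let $\mathcal E$ be a set of outcomes $(A,y)$, each assigned an invisible set $B\ni v$. Suppose that $(A,y^B)$ also lies in $\mathcal E$ and is assigned the same set. Then every classifier satisfies

$$
\mathbb P(\hat y_v\ne y_v,\ v\in V_{\rm te})\ge(1-o(1))\,\Phi(-\sqrt\ell\rho/2)\,\mathbb P(\mathcal E,\ y\text{ balanced}).
$$

*Proof.* Each node of $B$ has equally many neighbors of each class outside $B$, so the likelihood factors of the edges are unchanged. The non-edges change the likelihood by $((1-p)/(1-q))^{O(n/d^3)}=1+o(1)$. This proves (i).

Paired outcomes have the same graph, split and training labels, but opposite values of $y_v$. Their feature laws are Gaussians with means at distance $\sqrt\ell\rho$. Their conditional error probabilities thus sum to at least $2\Phi(-\sqrt\ell\rho/2)$. Weight each pair by the smaller of its two probabilities, sum over pairs, and apply (i). ∎

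## C Proof details for small sets

Fix a balanced $y$ and a set $S$ of size $k$ such that $y^S$ is balanced. The sums of $y$ over $S$ and over $S^c$ then have absolute value at most $n/d^3$.

Let $a_i$ be the sum of $J_{ij}$ over $j$ on the same side of $(S,S^c)$ as $i$, and let $b_i$ be the sum over the other side. Then

$$
M_i(y)=a_i+b_i,\qquad M_i(y^S)=a_i-b_i .
$$

Node $i$ changes membership exactly when

$$
1-\ell-|b_i|<a_i\le1-\ell+|b_i|. \tag{4}
$$

*Proof of Lemma 1.* Put $\delta=k/n\le1/2$. For $i\notin S$, let $\psi_i$ be the conditional probability of (4) given $a_i$. The variables $b_i$ with $i\notin S$ are independent of each other and of the edges inside $S^c$. Therefore

$$
P_S:=\mathbb P(\text{no node outside }S\text{ changes membership})\le\mathbb E\exp\Big(-\sum_{i\notin S}\psi_i\Big).
$$

For $i\notin S$, the variable $a_i$ has mean $(1-\delta)s\sqrt d+o(1)$ and variance $(1-\delta+o(1))d$.

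*Case $\delta d\le\eta$.* Here $\psi_i\le\mathbb P(b_i\ne0)\le2\eta$. Node $i$ has exactly one neighbor in $S$ with probability at least $(1-2\eta)\delta d$. By (3),

$$
\mathbb P(a_i\in\{1-\ell,2-\ell\})=(1+o(1))\Lambda/d .
$$

Hence $\mathbb E\psi_i\ge(1-3\eta)\delta\Lambda$, and (1) gives $P_S\le e^{-(1-6\eta)k\Lambda}$.

If $\ell=2$, a confusable set also has $a_i\le-1$ for every $i\in S$. It therefore spans at least $m=\lceil k/2\rceil$ edges, which shows that $N_1=0$. This event is independent of the one defining $P_S$. Its probability is at most $(ek^2d/(mn))^m\le(2e\delta d)^{k/2}$.

Since $\binom nk\le(e/\delta)^k$, for both values of $\ell$ we obtain

$$
\mathbb E[N_k\mid y]\le\big(Cd\,\delta^{-1/\ell}e^{-(1-6\eta)\Lambda}\big)^k=\big(Cde^{-\eta\Lambda}\big)^k(k_0/k)^{k/\ell}.
$$

The first bound follows because $de^{-\eta\Lambda}\to0$.

*Case $\delta d>\eta$.* The variance $v$ of $b_i$ is at least $\delta d/2\ge\eta/2$, and its fourth central moment is at most $3v^2+v$. By the Paley–Zygmund inequality, $|b_i|\ge\sqrt{\delta d}/2$ with probability bounded below.

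On this event, the interval in (4) contains at least $\sqrt{\delta d}$ integers of absolute value at most $\sqrt d+2$. By (3), $a_i$ takes each of them with probability at least $c_1/\sqrt d$. Thus $\mathbb E\psi_i\ge c_2\sqrt\delta$, and (1) gives $P_S\le e^{-c_3n\sqrt\delta}$. The constants depend only on $\eta$ and $s_0$.

Choose $\delta_0\le1/2$ so that $\delta\log(e/\delta)\le c_3\sqrt\delta/2$ for $\delta\le\delta_0$. Summing over $S$ gives the second bound. ∎

## D Proof details for large sets

We prove Lemma 2 in three steps. Keep $y$ and $S$ as in Appendix C. In this appendix, write $s$ for $s_0$ and divide $a_i,b_i$ by $\sqrt d$. Define

$$
K_1=\{(a,b):|b|\le-a\},\qquad K_2=\{(a,b):|b|\le|a|\}.
$$

If $S$ is confusable, then $(a_i,b_i)\in K_1$ for $i\in S$, and $(a_i,b_i)\in K_2$ for $i\notin S$. The condition on the total margin gives $\sum_{i\in S}b_i\le0$.

### D.1 Replacement by Gaussian variables

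Fix $\tau\in(0,1)$. Enlarge $K_j$ by adding $2\tau$ to the right side of its defining inequality. Convolve its indicator with a product of two smooth, even, unimodal densities supported in $[-\tau,\tau]$, and call the result $\tilde f_j$. Put $f_j=\tau+(1-\tau)\tilde f_j$.

The function $f_j$ takes values in $[\tau,1]$, equals one on $K_j$, and has bounded derivatives. It is even in $b$ and nonincreasing in $|b|$. The probability that $S$ is confusable is at most $\mathbb EF$, where

$$
F=\exp\Big(-s\sum_{i\in S}b_i\Big)\prod_{i\in S}f_1(a_i,b_i)\prod_{i\notin S}f_2(a_i,b_i).
$$

Replace $J_{ij}/\sqrt d$ by $\xi_{ij}=J_{ij}/\sqrt d-\sigma_{ij}\sqrt d/n$. By balance, every $a_i$ and $b_i$ changes by $o(1)$, so $F$ changes by a factor $e^{o(n)}$. For every fixed $C$,

$$
\mathbb E\xi_{ij}=\frac{s+o(1)}n,\qquad\mathbb E\xi_{ij}^2=\frac{1+o(1)}n,\qquad\mathbb E|\xi_{ij}|^3e^{C|\xi_{ij}|}=o(1/n).
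$$

A variable with law $N(s/n,1/n)$ satisfies the same estimates.

Each $\xi_{ij}$ enters at most three factors of $F$. As a function of this one variable, $F$ therefore satisfies $|F^{(m)}|\le CF$ for $m\le3$, and in particular $F(t)\le F(0)e^{C|t|}$. Taylor expansion at zero shows that replacing $\xi_{ij}$ by an independent $N(s/n,1/n)$ variable multiplies $\mathbb EF$ by $1+o(1/n)$, uniformly in the other variables. Replacing all $\binom n2$ variables costs a factor $e^{o(n)}$.

### D.2 The Gaussian expectation

Absorb the exponential factor of $F$ into the Gaussian density. This centers the variables across the cut and contributes $\exp(-k(n-k)s^2/(2n))$. The three families $(a_i)_{i\in S}$, $(a_i)_{i\notin S}$ and $(b_i)_{i\le n}$ are independent.

The $b_i$ are the row and column sums of a $k\times(n-k)$ matrix of independent $N(0,1/n)$ entries. The centered row sums, the centered column sums and the total $T$ are independent.

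Add one independent $N(0,(n-k)/(nk))$ variable to all row sums, and one independent $N(0,k/(n(n-k)))$ variable to all column sums. With probability at least $1/2$, both have absolute value at most $n^{-1/4}$. The original expectation is therefore at most $e^{o(n)}$ times the new one.

Given $T$, the modified $b_i$ are independent Gaussians, with variance $(n-k)/n$ on $S$ and $k/n$ on $S^c$. Since $f_j$ is even and nonincreasing in $|b|$, setting their means to zero can only increase the expectation.

On a side with $m$ nodes, the $a_i$ have variance $(m-1)/n$ and pairwise covariance $1/n$. Hence they can be written as

$$
a_i=\sqrt{(m-2)/n}\;g_i+\zeta,\qquad\zeta\sim N\big((m-1)s/n,\,1/n\big),
$$

with independent standard normals $g_i$. Given the two common shifts $\zeta$, the expectation factors over nodes.

Write $\zeta=\sqrt\delta\,x$ on $S$ and $\zeta=\sqrt{1-\delta}\,x$ on $S^c$, and apply Laplace's upper bound to the two integrals. For each node, the expectation of $f_j$ exceeds the probability of $K_j$ by $O(\tau)$, uniformly in $x$. Let $n\to\infty$ and then $\tau\to0$. After counting the choices of $S$, the limit superior in Lemma 2 is at most

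$$
\mathcal F=H(\delta)-\tfrac12s^2\delta(1-\delta)+\delta\log\alpha+(1-\delta)\log\beta. \tag{5}
$$

Here $H$ is the binary entropy in nats and, for independent standard normals $g,g'$,

$$
\begin{aligned}
\alpha&=\sup_x\ e^{-(x-s\sqrt\delta)^2/2}\ \mathbb P\big(\sqrt\delta\,(x+g)\le-\sqrt{1-\delta}\,|g'|\big),\\
\beta&=\sup_x\ e^{-(x-s\sqrt{1-\delta})^2/2}\ \mathbb P\big(\sqrt{1-\delta}\,|x+g|\ge\sqrt\delta\,|g'|\big).
\end{aligned}
$$

This derivation is valid for every $\delta\in(0,1)$.

### D.3 The exponent is negative

Let $\theta=\mathbb P(\sqrt\delta|g|\ge\sqrt{1-\delta}|g'|)$ and $R=\sqrt{g^2+g'^2}$. The radius $R$ is independent of the direction of $(g,g')$. For $t\ge0$,

$$
e^{-t^2}\mathbb Ee^{tR}=e^{-t^2}+\sqrt{2\pi}\,te^{-t^2/2}\Phi(t)\le1+\sqrt{\frac{\pi}{2e}}<2e^{-1/8}. \tag{6}
$$

The first inequality uses $\Phi(t)\le1/2+t/\sqrt{2\pi}$ and $t^2e^{-t^2/2}\le1-e^{-t^2}$.

*Bound on $\alpha$.* For $x=-t\le0$, a change of measure bounds the probability in $\alpha$ by $(\theta/2)e^{-t^2/2}\mathbb Ee^{tR}$. The prefactor is at most $e^{-t^2/2-s^2\delta/2}$, so (6) applies.

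For $x\ge0$, the whole expression is at most $\theta/2$. Since $\delta\le\Phi(-s)\le e^{-s^2/2}/2$, we have $s^2\delta/2\le1/(2e)<\log2-1/8$. The two cases together give

$$
\alpha\le\theta\exp\big(-\tfrac18-\tfrac12s^2\delta\big). \tag{7}
$$

*Bound on $\beta$.* The complement of the event in $\beta$ has probability

$$
e^{-x^2/2}\,\mathbb E\big[\cosh(xg);\ \sqrt{1-\delta}|g|<\sqrt\delta|g'|\big]\ge\theta e^{-x^2/2}.
$$

Apply Gibbs' inequality, $H(\delta)+\delta\log u+(1-\delta)\log(1-u)\le0$, with $u=\theta e^{-x^2/2}$. Writing $x_0=s\sqrt{1-\delta}$ and using (5) and (7), we obtain

$$
\mathcal F\le-\frac\delta8-\frac{s^2\delta^2}2+\frac12\sup_x\big[\delta(x^2-x_0^2)-(1-\delta)(x-x_0)^2\big].
$$

If $s=0$, the supremum is zero because $\delta\le1/2$, and the lemma follows. If $s>0$, then $\delta<1/2$ and the supremum equals $\delta^2x_0^2/(1-2\delta)$. Thus

$$
\mathcal F\le-\delta\Big(\frac18-\frac{s^2\delta^2}{2(1-2\delta)}\Big).
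$$

Finally, $\delta\le e^{-s^2/2}/2$ and $1-2\delta\ge1-2\Phi(-s)\ge2s\phi(s)$. Hence

$$
\frac{s^2\delta^2}{2(1-2\delta)}\le\frac{\sqrt{2\pi}}{16}\,se^{-s^2/2}\le\frac{\sqrt{2\pi/e}}{16}<\frac1{10}.
$$

This gives $\mathcal F\le-\delta/40$. ∎

## E Proof details of the sharp threshold

We prove Theorem 2. Note that $\ell\Lambda/\log n=\sqrt{d/d^*}$. Fix $\eta\in(0,1/10)$.

### E.1 Upper bound

By Lemma 2 and compactness, there is $\eta'>0$ such that $\mathbb E[N_k\mid y]\le e^{-\delta_0n/50}$ for large $n$, all balanced $y$, and $\delta_0\le k/n\le\Phi(-s_0)+\eta'$. By (2), $V_{\rm te}$ is larger than $(\Phi(-s_0)+\eta')n$ with conditional probability $e^{-\Omega(n)}$.

Combine these facts with the second bound of Lemma 1 and the probability of imbalance. The decoder then makes more than $\eta n/d$ errors, or $y$ is unbalanced, with probability at most $e^{-d}$.

Error sets of size below $k_0$ contribute at most $k_0$ to the expected number of errors. By Lemma 1, the other small sets contribute at most

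$$
\sum_{k\ge\max(k_0,\ell)}k\,4^{-k}(k_0/k)^{k/\ell}\le k_0\sum_{k\ge1}4^{-k}\le k_0 .
$$

The expected number of errors is thus at most $2k_0+ne^{-d}\le3k_0$. Since $\mathbb E|V_{\rm te}|=\Theta(n)$ and $\eta$ is arbitrary, the upper bound on $\mathcal R^*$ follows. Under (a), $k_0\to0$ for small $\eta$, which proves exact recovery.

### E.2 Lower bound

We construct many invisible sets. Condition on a balanced $y$, and fix a set $U$ of $\lfloor n/d^3\rfloor$ nodes. Put

$$
\Pi=\Big\{u\notin U:\ \sum_{j\notin U}J_{uj}\in\{1-\ell,2-\ell\}\Big\}.
$$

By (2) and (3), $|\Pi|\le(1+\eta)n\Lambda/d$ with probability $1-o(1)$. Condition on a graph on $U^c$ with this property.

Call $v\in U$ *loose* if it has no neighbor in $\Pi$ and $\sum_{u\notin U}J_{vu}=0$. These events are independent over $v$. The sum of $J_{vu}$ over $u\notin U\cup\Pi$ has mean $O(\sqrt d)$ and variance $(1+o(1))d$. By (3),

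$$
\mathbb P(v\text{ is loose})\ge\big(1-(1+\lambda)d/n\big)^{|\Pi|}\frac{c}{\sqrt d}\ge e^{-(1+2\eta)\Lambda}. \tag{8}
$$

For $\ell=1$, a *candidate* is a single loose node. For $\ell=2$, it is a pair of loose nodes $v,w$ with $J_{vw}=-1$, meaning that they are adjacent and have the same label. There are at least $|U|^2/5$ same-label pairs in $U$. In both cases, the number $Y$ of candidates satisfies

$$
\mathbb EY\ge ne^{-(1+3\eta)\ell\Lambda},\qquad\operatorname{Var}Y\le2\,\mathbb EY .
$$

For the variance, disjoint candidates occur independently, and distinct overlapping pairs contribute $O(|U|d/n)\,\mathbb EY$.

Call a candidate $B$ *free* if it has no edge to $U\setminus B$, and each of its neighbors outside $U$ has exactly one neighbor in $U$. A free set is invisible. Its own nodes have margin $1-\ell$ before and after the flip, and its neighbors keep their memberships because they lie outside $\Pi$. Free sets are disjoint, and a free set remains free when flipped.

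Given that $B$ is a candidate, it is free with probability $1-o(1)$, for three reasons.

1. Each node of $B$ has at most $6d$ neighbors outside $U$ with conditional probability $1-o(1)$. Indeed, the unconditional failure probability is at most $e^{-d}$, which is negligible compared with (8).
2. Edges from $U\setminus B$ are independent of the conditioning. One of them meets $B$ or these neighbors with probability $O(d^2|U|/n)=o(1)$.
3. Given their numbers in each class, the outside neighbors of a loose node are uniform subsets of the two classes in $(U\cup\Pi)^c$. Each class has at least $n/3$ nodes there. Two loose nodes satisfying item 1 thus share an outside neighbor with probability $O(d^2/n)$.

The expected number of free sets is therefore $(1-o(1))\mathbb EY$. Apply Lemma 3(ii) to the event that $v$ lies in a free set, and sum over $v\in U$. This gives $\mathcal R^*\ge c'e^{-(1+3\eta)\ell\Lambda}$, which proves the exponent.

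Under (b), $\mathbb EY\to\infty$ for small $\eta$. Chebyshev's inequality for $Y$, and Markov's inequality for the non-free candidates, show that the number of free sets tends to infinity in probability.

Independently for each free set, its features are at least as likely under the flipped labels with probability at least $\Phi(-\sqrt\ell\rho/2)$. By Lemma 3(i), each such set gives another labeling with at least half the posterior mass of $y$. The posterior mass of $y$ therefore tends to zero in probability. For any classifier and any $\varepsilon>0$,

$$
\mathbb P(\text{all test labels are correct})\le\varepsilon+\mathbb P(\text{the posterior mass of }y\text{ exceeds }\varepsilon).
$$

This proves (b). ∎

## F Proof details of the limiting test error

*Proof of Proposition 1.* Fix a node $v$. Let $n_\pm$ count its edges with $J_{vu}=\pm1$, and put $d_\pm=d(1\pm\lambda)/2$.

The pair $(n_+,n_-)$ is trinomial. On $\{n_++n_-\le10d\}$, its mass function is uniformly $1+o(1)$ times that of independent Poisson variables with means $d_\pm$. In particular, $\mathbb P(v\in V_{\rm te})\ge e^{-2d}$. Larger degrees have probability at most $e^{-13d}$ under either law. We may therefore discard larger degrees and unbalanced labelings, even conditionally on $v\in V_{\rm te}$.

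*The margin of a test node.* Let $Z$ be the difference of these two Poisson variables, and put $\bar d=d\sqrt{1-\lambda^2}=\Theta(d)$. Then

$$
\mathbb P(Z=j)=e^{\bar d-d}\,r^{-j/2}w_j,\qquad e^{\bar d-d}\le e^{-s^2/2}, \tag{9}
$$

where $w$ is the law of a difference of two independent Poisson$(\bar d/2)$ variables. By (3), $w_j\le(1+o(1))w_0=O(d^{-1/2})$, and $w_j\sim w_0$ for $j=o(\sqrt d)$.

Also, $\lambda/2\le1-\sqrt r\le\lambda$ and $1/\lambda=o(\sqrt d)$. Given $v\in V_{\rm te}$, the law of $1-\ell-M_v$ is therefore within $o(1)$ in total variation of the geometric law $(1-\sqrt r)r^{j/2}$, $j\ge0$. Consequently $\lambda M_v$ is tight, and for every $\varepsilon>0$,

$$
\mathbb P\big(0<\lambda|M_v|\le\varepsilon\mid v\in V_{\rm te}\big)\le\varepsilon+o(1). \tag{10}
$$

The conditional probability of $M_v=0$ tends to $1-\sqrt{r_0}$ for $\ell=1$, and is zero for $\ell=2$.

*The missing votes.* Put $D=\sum_{u\in V_{\rm te}}J_{vu}$. The reversed vote is correct if $M_v-D<0$.

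Condition on a balanced $y$ and on the at most $10d$ neighbors of $v$. These neighbors span no edge with probability $1-O(d^3/n)$. Their signed edge sums to the remaining nodes are independent, and each is within $O(d^{-2})$ of $Z$ in total variation. With probability $1-o(1)$, we can thus couple the variables $M_u-J_{vu}$ with independent copies of $Z$.

Let $D'$ be the resulting version of $D$. By (9),

$$
\begin{aligned}
|\mathbb ED'|&=\big|M_v\,\mathbb P(Z\le-\ell)-n_-\,\mathbb P(Z\in\{1-\ell,2-\ell\})\big|\le Ce^{-s^2/2}\big(|M_v|+\sqrt d\big),\\
\operatorname{Var}D'&\le10d\,\mathbb P(Z\le1)\le Cde^{-s^2/2}.
\end{aligned}
$$

Since $s\to\infty$, it follows that $\lambda D\to0$ in conditional probability. By (10), test nodes with $M_v\ne0$ contribute $o(1)$ to the error. This settles the cases $\ell=2$ and $r_0=1$.

*Tied nodes.* Let $\ell=1$ and $r_0<1$, so that $s^2=\Theta(d)$. By (9), with conditional probability $1-o(1)$, every neighbor $u$ has $M_u-J_{vu}\ge2$. All neighbors are then training nodes under either value of $y_v$.

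On a tied node, the rule therefore uses the MLP, which gives the upper bound. The set $\{v\}$ is then invisible, so Lemma 3(ii) gives the matching lower bound. ∎

*Proof of Theorem 1.* Every subsequence has a further subsequence on which $s$ tends to infinity or to a finite limit. In the first case, apply Proposition 1. In the second case, $r_0=1$, and Theorem 2 gives $\mathcal R^*\to0$. ∎

## G Proof details of the implications

*Proof of Proposition 2.* The lower bounds persist because the classifier has less information. For the upper bound, a confusable set now needs to avoid only the revealed nodes. The proof of Lemma 1 for $\ell=1$ uses only constraints outside $S$, so it is unchanged.

By (2) and a binomial tail bound, given a balanced $y$, at least $\gamma n/3$ labels are revealed with probability $1-e^{-\Omega(n)}$. It remains to treat $\delta\in[\delta_0,1-\gamma/3]$.

Averaging over the revealed set replaces $f_1$ in Appendix D by $\gamma f_1+(1-\gamma)f_2$. Since $\mathbb ER^{2j}=2^jj!$ and $2^j\le\binom{2j}j$, we have $\mathbb E\cosh(tR)\le e^{t^2}$. With $s=0$, the same changes of measure and (6) give

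$$
\alpha\le\theta\big(\gamma e^{-1/8}+1-\gamma\big)\le\theta e^{-\gamma/9},\qquad\beta\le1-\theta .
$$

Gibbs' inequality in (5) now gives $\mathcal F\le-\gamma\delta/9$ for every $\delta\in(0,1)$. The argument of Appendix E.1 completes the proof. ∎

*Proof of Proposition 3.* Since $d^7=o(n)$, breadth-first exploration couples the depth-three neighborhood of $v$ with a Poisson$(d)$ branching tree with probability $1-o(1)$. As $p=q$, the signs $J$ on this tree are independent and uniform.

Condition on the edges at $v$ and their signs, with $v\in V_{\rm te}$. This event has probability tending to $1/2$. Hence $n_\pm/d\to1/2$ in probability and $M_v/\sqrt d$ is tight.

Put $c=\sqrt{2/\pi}$. For a child $u$ of $v$, let $Z_u$ be the sum of the signs on the edges to its own children, and let $Q_u=c-T_u/\sqrt d$. The rule is correct when

$$
W=d^{-1/2}\sum_{u}J_{vu}\,Q_u\,\mathbf 1\{Z_u+J_{vu}>1-\ell\}>0 .
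$$

The summands are independent.

A child of $u$ attached with sign $\pm1$ is a training node with probability $t_\pm$. By (3), $t_\pm\to1/2$ and $t_+-t_-\sim c/\sqrt d$. Given the numbers of children of each sign, $T_u$ is a difference of independent binomials. Thus $Q_u$ has conditional mean $\frac12(c-Z_u/\sqrt d)+o(1)$ and conditional variance $\frac14+o(1)$.

These errors vanish in $L^2$. By Poisson concentration, they also do so given $Z_u\in\{1-\ell,2-\ell\}$, an event of probability asymptotic to $c/\sqrt d$.

Let $m_\pm=\mathbb E[Q_u;\ Z_u\pm1>1-\ell]$. For a standard normal $g$,

$$
m_\pm\to\tfrac12\mathbb E[c-g;\ g>0]=0,\qquad m_+-m_-\sim\frac c2\cdot\frac c{\sqrt d}=\frac1{\pi\sqrt d}.
$$

It follows that

$$
\begin{aligned}
\mathbb EW&=\frac{M_vm_++n_-(m_+-m_-)}{\sqrt d}\to\frac1{2\pi},\\
\operatorname{Var}W&\to\frac14\mathbb E[(c-g)^2;\ g>0]+\frac18=\frac{\pi-1}{4\pi}.
\end{aligned}
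$$

The variables $Q_u$ have bounded fourth moments. Lyapunov's central limit theorem gives $\mathbb P(W>0)\to\Phi\big(1/\sqrt{\pi(\pi-1)}\big)$. ∎

## H Limitation

The results concern two balanced classes, growing degree, and the homophily threshold $1/2$. They use the ordinary CSBM, in which node homophily varies through sampling. They do not cover the latent mixture CSBM-S of [1]. We report no experiments, and the size of the leak on the multiclass datasets of [1] remains to be measured.

Theorem 2 is information-theoretic. The reversed vote attains the limit in Theorem 1 in linear time when $s\to\infty$. For bounded $s$, we have not proved that any polynomial-time algorithm has vanishing error.
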